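\documentclass[a4paper,10pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[utf8]{inputenc}

\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\N{{\mathbb N}}
\def\Z{{\mathbb Z}}
\def\P{{\mathbb P}}
\def\G{{\mathscr{G}}}
\def\cC{{\mathcal C}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\title{Linear projection constraints on the time frequencies of the control for the heat equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study which Fourier coefficients of the control can be prescribed when the heat equation is controlled on $(0,T)$. Let $S\subset\Z$ be the set of frequencies left free. On an interval of length $L$, with a Dirichlet condition at one end and a Neumann control at the other, we obtain three necessary and sufficient conditions. Approximate controllability is equivalent to a M\"untz condition on $S$. Null controllability by controls with spectrum in $S$ is equivalent to the indeterminacy of an explicit Hamburger moment problem. The coefficients of a null control outside $S$ can be chosen arbitrarily if and only if $S$ is thick at the scale $\sqrt{|k|}$. For instance, controls with spectrum in $\{\pm n^2\}$ give approximate controllability in any time, but null controllability exactly when $T\geq L^2/\pi$. For fixed $T$ and $L$, we also show that the cost of prescribing the frequencies $|k|<N$ is comparable to $N^{-1/2}\exp(\kappa L\sqrt{\pi N/T})$, where $\kappa=\Gamma(1/4)^2/\sqrt{2\pi^3}$. For controls distributed in a non-dense open subset of a smooth bounded domain of any dimension, the M\"untz condition is unchanged. The moment criterion, and the exponential rate for the cost of null controls without low frequencies, then hold up to the value of the length $L$.
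\end{abstract}

\section{Introduction}

This article examines how far one can constrain the control of a heat equation, written as
\begin{equation}\label{Eq}
	y'=Ay+Bu\quad\hbox{ in }(0,T),\qquad y(0)=y_0\in H=L^2(\Omega),\qquad u\in L^2(0,T;U),
\end{equation}
without losing controllability, and at what price. Functions are complex valued. We work under one of the following two assumptions.
\begin{itemize}
\item[(HB)] \emph{Boundary control.} $\Omega=(0,L)$, $U=\C$, and \eqref{Eq} stands for $\partial_ty=\partial_{xx}y$, $y(t,0)=0$, $\partial_xy(t,L)=u(t)$. Thus $B^*z=z(L)$.
\item[(HD)] \emph{Distributed control.} $\Omega$ is a smooth bounded connected open subset of $\R^d$, and $\omega\subset\Omega$ is open, non-empty and not dense in $\Omega$. The operator $A$ is the Dirichlet Laplacian, $U=L^2(\omega)$ and $B^*z=z|_\omega$. In this case $L=\sup_{x\in\Omega}\operatorname{dist}(x,\omega)>0$, for the Euclidean distance.
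\end{itemize}
In both cases, the relevant parameter will be
\begin{equation}\label{Def-a}
	a=L\sqrt{\pi/T}.
\end{equation}

Given a closed subspace $\G$ of $L^2(0,T;U)$, with orthogonal projection $\P_\G$, Ervedoza \cite{Erv} studied controllability under the constraint $\P_\G u=g_*$, together with constraints on the trajectory which we do not consider here. Earlier results for parabolic equations with finitely many constraints are in \cite{Nak,MN}. The analysis in \cite{Erv} rests on the property
\begin{equation}\label{UC}\tag{UC}
	\hbox{if $z_T\in H$ and $z(t)=e^{(T-t)A^*}z_T$ satisfies $B^*z\in\G$, then $z_T=0$.}
\end{equation}
It characterizes constrained approximate controllability \cite[Theorem 1.1 and Section 6.3]{Erv}, and it is verified in \cite[Theorem 5.2]{Erv} for spaces generated by finitely many exponentials in time. Two questions are left open there. The first, stated before \cite[Proposition 1.5]{Erv}, is whether \eqref{UC} and the usual null controllability imply constrained null controllability. The second, in \cite[Section 6.4]{Erv}, is to quantify the cost of the constraints.

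We address both for constraints on the time frequencies. For $S\subset\Z$, set
$$
	\G_S=\{g\in L^2(0,T;U):\ \widehat g(k)=0\hbox{ for all }k\in S\},\qquad \widehat g(k)=\frac1T\int_0^Tg(t)e^{-2i\pi kt/T}\,dt .
$$
The condition $\P_{\G_S}u=g_*$ fixes $\widehat u(k)$ for $k\notin S$ and leaves the frequencies in $S$ free. When $U=\C$, these are all the closed subspaces invariant under translations modulo $T$. When $S=-S$, real data can be handled by real controls, by taking real parts. There are three problems.

\smallskip\noindent
{\bf Approximate controllability.} Given $y_0\in H$ and $g_*\in\G_S$, are the states $y(T)$ reached with $\P_{\G_S}u=g_*$ dense in $H$? This is equivalent to \eqref{UC} for $\G=\G_S$.

\smallskip\noindent
{\bf Null controllability with spectrum in $S$.} Can every $y_0\in H$ be driven to $y(T)=0$ with $\P_{\G_S}u=0$? We call $\cC_0(S)$ the least constant $C$ for which this is possible with $\norm u_{L^2}\leq C\norm{y_0}_H$.

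\smallskip\noindent
{\bf Null controllability with an arbitrary projection.} For every $g_*\in\G_S$, can every $y_0\in H$ be driven to $y(T)=0$ with $\P_{\G_S}u=g_*$? We call $\cC_*(S)$ the least constant $C$ for which this is possible with $\norm u_{L^2}\leq C(\norm{y_0}_H+\norm{g_*}_{L^2})$.

\smallskip
Each of the two costs is finite exactly when the corresponding problem is solvable. The three problems turn out to have three different answers.

\begin{theorem}[Approximate controllability]\label{Thm-Approx}
Assume (HB) or (HD), and let $T>0$ and $S\subset\Z$. Then \eqref{UC} holds for $\G=\G_S$ if and only if
\begin{equation}\label{Muntz}
	\sum_{k\in S}\frac1{\sqrt{1+|k|}}=\infty .
\end{equation}
\end{theorem}

Condition \eqref{Muntz} involves neither the time nor the geometry. Null controllability depends on both, through the measures
$$
	\mu_{S,b}=\sum_{k\in S}e^{-2b\sqrt{|k|}}\,\delta_k,\qquad b>0 .
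$$
Recall that a positive measure on $\R$ with finite moments is \emph{indeterminate} if another positive measure on $\R$ has the same moments, and \emph{determinate} otherwise.

\begin{theorem}[Null controllability with spectrum in $S$]\label{Thm-Null}
Let $T>0$ and $S\subset\Z$, and let $a$ be given by \eqref{Def-a}.
\begin{enumerate}
\item[(i)] Under (HB), $\cC_0(S)<\infty$ if and only if $\mu_{S,a}$ is indeterminate.
\item[(ii)] Under (HD), there is $L'\geq L$, depending only on $\Omega$ and $\omega$, such that, with $a'=L'\sqrt{\pi/T}$,
$$
	\mu_{S,a'}\hbox{ is indeterminate}\ \Longrightarrow\ \cC_0(S)<\infty\ \Longrightarrow\ \mu_{S,b}\hbox{ is indeterminate for all }b\in(0,a).
$$
\end{enumerate}
\end{theorem}

In particular, in either setting, $S$ allows null controllability in every time if and only if $\mu_{S,b}$ is indeterminate for every $b>0$. It does so in some time if and only if $\mu_{S,b}$ is indeterminate for some $b>0$. The criterion can be made explicit on simple sets.

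\begin{corollary}\label{Cor}
Under (HB) or (HD), the sets $S_\square=\{\pm n^2:\ n\geq0\}$ and $\N=\{0,1,2,\dots\}$ satisfy \eqref{UC} for every $T>0$. However:
\begin{enumerate}
\item[(i)] Under (HB), $\cC_0(S_\square)<\infty$ if and only if $T\geq L^2/\pi$.
\item[(ii)] Under (HD), $\cC_0(S_\square)$ is infinite for $T<L^2/\pi$ and finite for $T\geq L'^2/\pi$.
\item[(iii)] Under (HB) or (HD), $\cC_0(\N)=\infty$ for every $T>0$.
\end{enumerate}
\end{corollary}

The heat equation is null controllable in any time \cite{FR,LR}, so the first question of \cite{Erv} has a negative answer. A constraint can even create a positive minimal time, which in (i) is attained. Minimal times for parabolic equations are known to arise from Diophantine properties of a pointwise actuator \cite{Dol} or from the condensation of eigenvalues \cite{AKBGBdT}; neither is present here. Note also that the two-sided squares suffice in large time, whereas the set of all non-negative frequencies never does.

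Prescribing arbitrary values outside $S$ requires many more free frequencies. We say that $S$ is \emph{thick} if there are an integer $J\geq1$ and $\theta>0$ such that, for both signs and all large integers $m$,
\begin{equation}\label{Thick}
	\#\{k\in S:\ m^2\leq\pm k<(m+J)^2\}\geq\theta m .
\end{equation}

\begin{theorem}[Null controllability with an arbitrary projection]\label{Thm-Thick}
Assume (HB), and let $T>0$ and $S\subset\Z$. Then $\cC_*(S)<\infty$ if and only if $S$ is thick.
\end{theorem}

We now turn to the cost, for $S_N=\{k\in\Z:\ |k|\geq N\}$. Then $\G_{S_N}$ is the space of $U$-valued trigonometric polynomials of degree less than $N$. Under (HB) it has dimension $2N-1$. Set
\begin{equation}\label{Def-kappa}
	\kappa=\frac1\pi\int_\R\frac{dt}{\sqrt{\cosh t}}=\frac{\Gamma(1/4)^2}{\sqrt{2\pi^3}}=1.669\ldots
\end{equation}

\begin{theorem}[Cost of the constraints]\label{Thm-Cost}
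Let $T>0$ be fixed.
\begin{enumerate}
\item[(i)] Under (HB), there are $c,C>0$, depending only on $T$ and $L$, such that for all $N\geq1$,
$$
	\frac c{\sqrt N}\exp\Big(\kappa L\sqrt{\frac{\pi N}T}\Big)\leq\cC_0(S_N)\leq\cC_*(S_N)\leq\frac C{\sqrt N}\exp\Big(\kappa L\sqrt{\frac{\pi N}T}\Big).
$$
\item[(ii)] Under (HD), with $a'$ as in Theorem \ref{Thm-Null},
$$
	\kappa a\leq\liminf_{N\to\infty}\frac{\log\cC_0(S_N)}{\sqrt N}\leq\limsup_{N\to\infty}\frac{\log\cC_0(S_N)}{\sqrt N}\leq\kappa a' .
$$
\end{enumerate}
\end{theorem}

An oscillation $e^{2i\pi Nt/T}$ is damped by a factor of order $e^{-a\sqrt N}$ over the distance $L$, which suggests a cost $e^{a\sqrt N}$. The true exponent is larger by the factor $\kappa$. The closest sharp result concerns unconstrained boundary controls in small time. Their cost is $\exp((\kappa_\star+o(1))L^2/T)$ with $\kappa_\star=\Gamma(1/4)^4/(8\pi^3)$, by the upper bound of Dard\'e and Ervedoza \cite{DE} and the lower bound of Lissy \cite{Lis}; see also \cite{Gla}. Observe that $\kappa_\star=\kappa^2/4$. Those works also rely on harmonic functions and Hardy spaces, but we do not use their results. The cost of constraints on the \emph{final state} was estimated in \cite{FCZ}. We are not aware of an earlier sharp estimate in terms of the number of constraints on the control.

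The spaces $\G_S$ in Corollary \ref{Cor} have infinite dimension. We add an elementary example showing that the answer to the first question remains negative for a single constraint. Hence the intermediate time in \cite[Proposition 1.5]{Erv} cannot be dispensed with.

\begin{proposition}\label{Prop-One}
Assume (HD) and let $T>0$. There is a one-dimensional space $\G$ for which \eqref{UC} holds, although no control with $\P_\G u=0$ drives the first eigenfunction to $0$ at time $T$.
\end{proposition}

Apart from Theorem \ref{Thm-Approx} and Proposition \ref{Prop-One}, our results come from one observation: the observability inequalities of the constrained problems reduce to inequalities for \emph{polynomials} in $L^2(\mu_{S,b})$. In dimension one, this is a dual form of the power series used in the flatness method \cite{MRR}. It involves the complex square that appears in the description of the reachable space \cite{HKT,HO}. The other classical ideas we use are credited where they occur.

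\medskip
{\bf Outline.} Theorems \ref{Thm-Approx}, \ref{Thm-Null}, \ref{Thm-Thick} and \ref{Thm-Cost} are proved in Sections \ref{Sec-Approx}, \ref{Sec-Null}, \ref{Sec-Thick} and \ref{Sec-Cost} respectively. Section \ref{Sec-Ex} contains the examples of Corollary \ref{Cor} and Proposition \ref{Prop-One}. Section \ref{Sec-Further} lists what remains open.

\section{Approximate controllability: Proof of Theorem \ref{Thm-Approx}}\label{Sec-Approx}

\subsection{Notation and duality}

The following facts are standard in both settings. The operator $-A$ is self-adjoint, with eigenvalues $0<\lambda_1<\lambda_2\leq\cdots$ obeying Weyl's law and an orthonormal basis $(\varphi_n)$ of real eigenfunctions, with $\varphi_1>0$ in $\Omega$. The operator $B^*(-A)^{-1/2}$ is bounded, so $B$ is admissible. No eigenfunction belongs to $\operatorname{Ker}B^*$. Finally, by finite speed of propagation for the wave equation, $\cos(t\sqrt{-A})$ enlarges supports by at most $|t|$.

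For $\zeta\in\C$, $k\in\Z$, $n\geq1$ and $f\in H$, we set
$$
	p(\zeta)=-\frac{2i\pi\zeta}T,\qquad s_k=(1-i\operatorname{sgn}k)\sqrt{\frac{\pi|k|}T},\qquad \zeta_n=-\frac{i\lambda_nT}{2\pi},\qquad Rf(k)=B^*(p(k)-A)^{-1}f .
$$
Thus $s_k^2=p(k)$ and $p(\zeta_n)=-\lambda_n$. The best constant in an inequality is $+\infty$ if the inequality fails. Two quantities are \emph{comparable} if each is bounded by the other times a constant independent of $S$.

\begin{lemma}\label{Lem-Dual}
The operator $R$ is bounded from $H$ to $\ell^2(\Z;U)$, and \eqref{UC} holds for $\G_S$ if and only if $Rf|_S=0$ implies $f=0$. The cost $\cC_0(S)$ is comparable to the best constant in
\begin{equation}\label{Obs0}
	\norm{e^{TA}f}_H\leq C\norm{Rf}_{\ell^2(S;U)},\qquad f\in H .
\end{equation}
If $\cC_1(S)$ denotes the best constant in
\begin{equation}\label{Obs1}
	\norm{Rf}_{\ell^2(\Z;U)}\leq C\norm{Rf}_{\ell^2(S;U)},\qquad f\in H,
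\end{equation}
then $\cC_1(S)-1\leq\cC_*(S)\leq1+(1+\cC_0(\Z))\,\cC_1(S)$, where $\cC_0(\Z)<\infty$.
\end{lemma}

\begin{proof}
Let $\Phi u$ be the state $y(T)$ reached from $y_0=0$, so that $\Phi^*z_T=B^*e^{(T-\cdot)A}z_T$, and let $\Pi=I-\P_{\G_S}$. A computation on eigenfunctions gives
$$
	\widehat{\Phi^*z_T}(k)=T^{-1}Rf(k),\qquad\hbox{where } f=(I-e^{TA})z_T .
$$
Since $I-e^{TA}$ is an isomorphism of $H$, the first sentence follows.

We use Douglas' lemma \cite{Dou}. For bounded operators $\Phi_1,\Phi_2$ between Hilbert spaces, with values in $H$, one has $\operatorname{Ran}\Phi_1\subset\operatorname{Ran}\Phi_2$ if and only if $\norm{\Phi_1^*z}\leq C\norm{\Phi_2^*z}$ for some $C$ and all $z$. The best $C$ is the least constant such that each $\Phi_1v$ equals some $\Phi_2u$ with $\norm u\leq C\norm v$.

Therefore $\cC_0(S)$ is the best constant in $\norm{e^{TA}z_T}\leq C\norm{\Pi\Phi^*z_T}$. This gives \eqref{Obs0}, because $I-e^{TA}$ commutes with $e^{TA}$. Likewise, $\cC_1(S)$ is the best constant in $\norm{\Phi^*z_T}\leq C\norm{\Pi\Phi^*z_T}$. Hence $\cC_0(S)\leq\cC_0(\Z)\cC_1(S)$, and $\cC_0(\Z)$ is finite by \cite{FR,LR}. Finally, $u$ solves the third problem if and only if $u=g_*+\Pi u$ and $\Phi\Pi u=-e^{TA}y_0-\Phi g_*$. This yields $\cC_*(S)\leq1+\cC_0(S)+\cC_1(S)$. Taking $y_0=0$, it also yields $\norm{\P_{\G_S}\Phi^*z_T}\leq\cC_*(S)\norm{\Pi\Phi^*z_T}$, so that $\cC_1(S)\leq1+\cC_*(S)$.
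\end{proof}

\subsection{Condition (\ref{Muntz}) is sufficient}

Let $Rf|_S=0$ and $v\in U$. For $\Re s>1$ and $\lambda>0$, we have $|s^2+\lambda|=|s-i\sqrt\lambda|\,|s+i\sqrt\lambda|\geq\sqrt\lambda$. So $s\mapsto\langle B^*(s^2-A)^{-1}f,v\rangle_U$ is holomorphic and bounded in this half-plane. It vanishes at those $s_k$, $k\in S$, which lie there. By \eqref{Muntz} these points violate the Blaschke condition, so the function vanishes identically. The meromorphic function $p\mapsto B^*(p-A)^{-1}f$ is therefore zero. Taking residues, $B^*$ annihilates the projection of $f$ on each eigenspace, whence $f=0$.

\subsection{Condition (\ref{Muntz}) is necessary}

We use an infinite product of small exponential type, as is usual for M\"untz theorems \cite{LK}. Assume that the series in \eqref{Muntz} converges. For $k\neq0$, set
$$
	\tau_k=\sqrt{\pi T/|k|},\qquad M_k=\frac{\cos(\tau_k\sqrt{-A})+\cosh\pi}{1+\cosh\pi}.
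$$
Since $\cosh(\tau_ks_k)=-\cosh\pi$, one checks on eigenfunctions that
$$
	(p(k)-A)^{-1}M_k=-\frac1{1+\cosh\pi}\int_0^{\tau_k}\frac{\sinh(s_k(\tau_k-t))}{s_k}\cos(t\sqrt{-A})\,dt .
$$
Hence both $M_k$ and $(p(k)-A)^{-1}M_k$ enlarge supports by at most $\tau_k$.

Split $S$ into a finite set $S'$ and a set $S''\not\ni0$ with $\sum_{k\in S''}\tau_k<L/4$. Take a non-zero, non-negative $\psi\in C_c^\infty(\Omega)$ supported at distance more than $L/2$ from the control region, which is $\{L\}$ or $\omega$. Set
$$
	f=\prod_{k\in S''}M_k\ \prod_{k\in S'}(p(k)-A)\,\psi .
$$
The operators $M_k$ are diagonal in the basis $(\varphi_n)$ with eigenvalues in $(0,1]$, so the product converges strongly. Their eigenvalues on $\varphi_1$ are $1-O(\tau_k^2)$. Moreover $p(k)\neq-\lambda_1$ and $\langle\psi,\varphi_1\rangle>0$. Therefore $\langle f,\varphi_1\rangle\neq0$. On the other hand, for every $k\in S$, the function $(p(k)-A)^{-1}f$ is supported within distance $L/4$ of the support of $\psi$. Thus $Rf|_S=0$, and \eqref{UC} fails. \qed

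\section{Null controllability: Proof of Theorem \ref{Thm-Null}}\label{Sec-Null}

\subsection{Main steps}

For $b>0$, we write
$$
	\norm F_{S,b}^2=\sum_{k\in S}|F(k)|^2e^{-2b\sqrt{|k|}},
$$
and we let $K_{S,b}(\zeta)$ be the best constant in the inequality $|P(\zeta)|\leq K\norm P_{S,b}$ for polynomials $P$. If $S$ is infinite, $K_{S,b}(\zeta)^2$ is the sum of the squared moduli at $\zeta$ of the orthonormal polynomials of $\mu_{S,b}$. We need the following classical results of Hamburger and M.~Riesz, for which we refer to \cite[Chapters 1 and 2]{Akh}. They are trivial for finite $S$.
\begin{itemize}
\item If $\mu_{S,b}$ is determinate, then $K_{S,b}(\zeta)=\infty$ for every $\zeta\notin\R$.
\item If $\mu_{S,b}$ is indeterminate, then for every $\varepsilon>0$ there is $C_\varepsilon$ such that $K_{S,b}(\zeta)\leq C_\varepsilon e^{\varepsilon|\zeta|}$ on $\C$.
\end{itemize}
Since $\zeta_1\notin\R$ and $|\zeta_n|=\lambda_nT/(2\pi)$, Theorem \ref{Thm-Null} follows from the next two lemmas. Their constants do not depend on $S$.

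\begin{lemma}\label{Lem-B}
Under (HB),
$$
	c\,K_{S,a}(\zeta_1)\leq\cC_0(S)\leq C\sup_{n\geq1}e^{-\lambda_nT/2}K_{S,a}(\zeta_n).
$$
Moreover, $\cC_1(S)$ is comparable to the best constant in
\begin{equation}\label{Dom}
	\norm P_{\Z,a}\leq C\norm P_{S,a}\qquad\hbox{for all polynomials }P .
\end{equation}
\end{lemma}

\begin{lemma}\label{Lem-D}
Under (HD), there is $L'\geq L$, depending only on $\Omega$ and $\omega$, such that for $a'=L'\sqrt{\pi/T}$ and every $b\in(0,a)$,
$$
	c_b\,K_{S,b}(\zeta_1)\leq\cC_0(S)\leq C\sup_{n\geq1}e^{-\lambda_nT/2}K_{S,a'}(\zeta_n).
$$
\end{lemma}

\subsection{Proof of Lemma \ref{Lem-B}}

We introduce the following entire functions of $\zeta$:
\begin{equation}\label{Def-E}
	E(\zeta)=\cosh\big((1-i)a\sqrt\zeta\big),\qquad e_x(\zeta)=\frac{\sinh(x\sqrt{p(\zeta)})}{\sqrt{p(\zeta)}},\qquad F_f(\zeta)=\int_0^Lf(x)e_x(\zeta)\,dx .
\end{equation}
We have $E(\zeta)=\cosh(L\sqrt{p(\zeta)})$ and $2|E(k)|^2=\cosh(2a\sqrt{|k|})+\cos(2a\sqrt{|k|})$. Hence $|E(k)|e^{-a\sqrt{|k|}}$ stays between two positive constants.

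Multiply the equation $p(k)v-v''=f$, with $v(0)=v'(L)=0$, by $e_x(k)$ and integrate by parts. This gives $Rf(k)=v(L)=F_f(k)/E(k)$. So $\norm{Rf}_{\ell^2(S)}$ is comparable to $\norm{F_f}_{S,a}$. Besides, $\varphi_n(x)=\sqrt{2/L}\,\sin(\sqrt{\lambda_n}x)=\sqrt{2\lambda_n/L}\;e_x(\zeta_n)$, so that
$$
	\norm{e^{TA}f}_H=\mathcal N(F_f),\qquad\hbox{where }\ \mathcal N(F)^2=\frac2L\sum_{n\geq1}\lambda_ne^{-2\lambda_nT}|F(\zeta_n)|^2 .
$$
Up to fixed factors, \eqref{Obs0} and \eqref{Obs1} thus read
\begin{equation}\label{Two}
	\mathcal N(F)\leq C\norm F_{S,a}\qquad\hbox{and}\qquad\norm F_{\Z,a}\leq C\norm F_{S,a},
\end{equation}
for all $F$ of the form $F_f$.

Let $\mathcal X$ be the Hilbert space of functions on $\Z\cup\{\zeta_n:n\geq1\}$ with norm $(\norm F_{\Z,a}^2+\mathcal N(F)^2)^{1/2}$. The map $f\mapsto F_f$ is bounded from $H$ to $\mathcal X$. We claim that its range has the same closure as the polynomials. For complex $x$,
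$$
	|e_x(k)|\leq|x|\,e^{(|\Re x|+|\Im x|)\sqrt{\pi|k|/T}},\qquad|e_x(\zeta_n)|\leq|x|\,e^{|x|\sqrt{\lambda_n}} .
$$
So $x\mapsto e_x$ is locally bounded, hence holomorphic, from the square $\{|\Re x|+|\Im x|<L\}$ to $\mathcal X$. Its non-zero Taylor coefficients at $0$ are the monomials $p(\zeta)^m/(2m+1)!$, $m\geq0$. Let $\Lambda$ be a continuous linear form on $\mathcal X$. Testing with continuous compactly supported $f$, which are dense in $H$, we see that $\Lambda$ annihilates all the $F_f$ if and only if $\Lambda(e_x)=0$ for $x\in(0,L)$. By analytic continuation, this holds if and only if $\Lambda$ annihilates the polynomials. The claim follows.

Both sides of each inequality in \eqref{Two} are continuous on $\mathcal X$. The best constants are therefore unchanged if $F$ ranges over the polynomials. This proves the statement on $\cC_1(S)$. The bounds on $\cC_0(S)$ follow from
$$
	c\,|P(\zeta_1)|\leq\mathcal N(P)\leq C\sup_ne^{-\lambda_nT/2}|P(\zeta_n)| . \eqno\qed
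$$

\subsection{Proof of Lemma \ref{Lem-D}}

\emph{Lower bound.} As in \cite{Mil}, we use data located far from $\omega$. Write $b=L_0\sqrt{\pi/T}$ with $L_0<L$. Take a non-zero, non-negative $\psi\in C_c^\infty(\Omega)$ supported at distance more than $L_0$ from $\omega$. For $k\neq0$, finite speed of propagation gives
$$
	R\psi(k)=\frac1{s_k}\int_{L_0}^\infty e^{-s_kt}B^*\cos(t\sqrt{-A})\psi\,dt .
$$
Hence $\norm{R\psi(k)}_U\leq Ce^{-b\sqrt{|k|}}$ for all $k\in\Z$. Given a polynomial $P$, write $P(\zeta)=Q(p(\zeta))$ and set $f=Q(A)\psi$. The operator $(p(k)-A)^{-1}(Q(A)-Q(p(k)))$ is a polynomial in $A$, so it does not enlarge the support of $\psi$. Therefore $Rf(k)=P(k)R\psi(k)$, and
$$
	\norm{Rf}_{\ell^2(S;U)}\leq C\norm P_{S,b},\qquad\norm{e^{TA}f}_H\geq e^{-\lambda_1T}\langle\psi,\varphi_1\rangle\,|P(\zeta_1)| .
$$
The lower bound follows from Lemma \ref{Lem-Dual}.

\medskip\noindent
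\emph{Upper bound.} We use the spectral inequality of \cite{LR,LZ,JL}: there is $\gamma\geq1$, depending only on $\Omega$ and $\omega$, such that
\begin{equation}\label{Spec}
	\norm g_H\leq\gamma e^{\gamma r}\norm{B^*g}_U\qquad\hbox{for all $r>0$ and }g\in\operatorname{Span}\{\varphi_j:\lambda_j\leq r^2\}.
\end{equation}

\emph{Step 1.} Fix $\rho>0$ with $(\gamma e+1)(4\gamma/\rho)^2\leq1/2$, and set $\rho_1=\rho\sqrt e$. We show that every finite linear combination $f$ of eigenfunctions satisfies
\begin{equation}\label{Kalman}
	\norm f_H\leq2\gamma e\sum_{m\geq0}\frac{\rho_1^{2m}}{(2m)!}\norm{B^*A^mf}_U .
\end{equation}
The sequence $\rho^{2m}\norm{A^mf}_H/(2m)!$ tends to $0$. Let $m$ be an index at which it is maximal, and set $g=A^mf$ and $q=m+1$. By maximality,
$$
	\norm{A^qg}_H\leq\frac{(2m+2q)!}{(2m)!\,\rho^{2q}}\norm g_H\leq\Big(\frac{4q}\rho\Big)^{2q}\norm g_H .
$$
The projection $g^\sharp$ of $g$ on the eigenvalues larger than $(q/\gamma)^2$ thus satisfies $\norm{g^\sharp}_H\leq(4\gamma/\rho)^{2q}\norm g_H$. Applying \eqref{Spec} to $g-g^\sharp$, and using $\gamma e^q+1\leq(\gamma e+1)^q$, we get
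$$
	\norm g_H\leq\gamma e^q\norm{B^*g}_U+(\gamma e^q+1)\|g^\sharp\|_H\leq\gamma e^q\norm{B^*g}_U+\tfrac12\norm g_H .
$$
Maximality also gives $\norm f_H\leq\rho^{2m}\norm g_H/(2m)!$, and \eqref{Kalman} follows.

\emph{Step 2.} Write $(v,w)=\int_\omega vw$ and $f_j=\langle f,\varphi_j\rangle$, and fix $n\geq1$. By \eqref{Kalman}, the linear form $(B^*A^mf)_{m\geq0}\mapsto f_n$ is bounded for a weighted $\ell^1$ norm. By the Hahn--Banach theorem, there are $v_m\in U$ with $\norm{v_m}_U\leq2\gamma e\rho_1^{2m}/(2m)!$ such that $\sum_m(v_m,B^*A^mf)=f_n$ for all finite combinations $f$. The entire function $Y(p)=\sum_mp^mv_m$ then satisfies
$$
	\norm{Y(p)}_U\leq2\gamma e\,e^{\rho_1\sqrt{|p|}},\qquad(Y(-\lambda_j),B^*\varphi_j)=\delta_{jn}\quad\hbox{for all }j .
$$
For a finite combination $f$, define, with $p=p(\zeta)$,
$$
	G(\zeta)=(p+\lambda_n)\big(Y(p),B^*(p-A)^{-1}f\big)=\sum_jf_j\,\frac{p+\lambda_n}{p+\lambda_j}\,(Y(p),B^*\varphi_j).
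$$
All the singularities are removable, so $G$ is entire. Moreover $G(\zeta_n)=f_n$ and $|G(\zeta)|\leq C_{f,n}e^{\rho_1\sqrt{2\pi|\zeta|/T}}$. By Cauchy's inequalities on the circle of radius $2|\zeta|$, the Taylor polynomials of $G$ at $0$ are all bounded by $2C_{f,n}e^{2\rho_1\sqrt{\pi|\zeta|/T}}$.

Choose $L'=\max(L,3\rho_1)$. By dominated convergence, the Taylor polynomials tend to $G$ for $\norm\cdot_{S,a'}$. We may assume that $K_{S,a'}(\zeta_n)$ is finite, and we obtain
$$
	|f_n|\leq K_{S,a'}(\zeta_n)\norm G_{S,a'}\leq C\lambda_nK_{S,a'}(\zeta_n)\norm{Rf}_{\ell^2(S;U)} .
$$
Here we used $G(k)=(p(k)+\lambda_n)(Y(p(k)),Rf(k))$, and $C$ does not depend on $n$, $f$ or $S$. We multiply by $e^{-\lambda_nT}$ and sum the squares over $n$. Since $\sum_n\lambda_n^2e^{-\lambda_nT}<\infty$, this gives \eqref{Obs0} with the announced constant, first for finite combinations and then on $H$ by density. \qed

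\section{Arbitrary projections: Proof of Theorem \ref{Thm-Thick}}\label{Sec-Thick}

\subsection{Strategy and two lemmas}

By Lemmas \ref{Lem-Dual} and \ref{Lem-B}, we have to show that \eqref{Dom} holds if and only if $S$ is thick. The function $r\mapsto P(r^2)e^{-ar}$ behaves for large $r$ like a function of exponential type. This leads to a statement of Logvinenko--Sereda type \cite{LS} in the variable $r=\sqrt k$, and we adapt the local approach of \cite{Kov}.

The next two lemmas hold for every $a>0$ and will be used again later. For a polynomial $P$ and $x\in\R$, we write
$$
	w(x)=|P(x)|^2e^{-2a\sqrt{|x|}} .
$$

\begin{lemma}\label{Lem-Sampling}
There is $C$, depending only on $a$, such that $w(x)\leq C\sum_{k\in\Z}w(k)e^{-|x-k|^{2/3}}$ for all $x\in\R$ and all polynomials $P$.
\end{lemma}

\begin{proof}
Choose $\chi$ whose Fourier transform is of Gevrey class $4/3$, is supported in $(-\pi,\pi)$, and equals $1$ near $0$. Then $|\chi(x)|\leq Ce^{-c|x|^{3/4}}$. Poisson's formula gives $\sum_k(x-k)^j\chi(x-k)=\delta_{j0}$ for all $j\geq0$. Expanding $P$ at $x$, we get $P(x)=\sum_kP(k)\chi(x-k)$. Since $\sqrt{|k|}\leq\sqrt{|x|}+\sqrt{|x-k|}$, it follows that $w(x)^{1/2}\leq C\sum_kw(k)^{1/2}e^{-|x-k|^{2/3}}$. The Cauchy--Schwarz inequality concludes.
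\end{proof}

\begin{lemma}\label{Lem-Cosh}
Let $Q_a=\{\xi\in\C:|\Re\xi|<a,\ |\Im\xi|<a\}$ and $E_\xi(\zeta)=\cosh(\xi\sqrt\zeta)$.
\begin{enumerate}
\item[(i)] The map $\xi\mapsto E_\xi$ is holomorphic on $Q_a$ for the norm $\norm\cdot_{\Z,a}$, with values in the closure of the polynomials.
\item[(ii)] If $K=K_{S,a}(\zeta_*)$ is finite, there is a sequence $(c_k)_{k\in S}$ with $\sum_{k\in S}|c_k|^2e^{2a\sqrt{|k|}}=K^2$ such that
\begin{equation}\label{Quad}
	\sum_{k\in S}c_kF(k)=F(\zeta_*)
\end{equation}
whenever $F$ is a polynomial or $F=E_\xi$ with $\xi\in Q_a$.
\end{enumerate}
\end{lemma}

\begin{proof}
Holomorphy follows from the bound $|E_\xi(k)|\leq\exp(\max(|\Re\xi|,|\Im\xi|)\sqrt{|k|})$. The Taylor coefficients at $\xi=0$ are polynomials. So a continuous linear form which annihilates the polynomials annihilates every $E_\xi$, and (i) follows. The Riesz representation theorem gives \eqref{Quad} for polynomials. For $F=E_\xi$, the two sides of \eqref{Quad} are holomorphic on $Q_a$ and have the same Taylor series at $0$.
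\end{proof}

\subsection{Thickness is necessary}

Assume \eqref{Dom}. It extends to the closure of the polynomials for $\norm\cdot_{\Z,a}$. Take $\psi\in C_c^\infty(-a/2,a/2)$ with integral $1$, and set $\Psi(r)=\int\psi(t)e^{-irt}dt$. For $m\geq1$ and $0<b\leq a$, define
$$
	G_{m,b}(k)=2\int\psi(t)e^{-imt}E_{b+it}(k)\,dt .
$$
Then
$$
	G_{m,b}(k)=e^{b\sqrt k}\,\Psi(m-\sqrt k)+e^{-b\sqrt k}\,\Psi(m+\sqrt k)\quad(k\geq0),\qquad|G_{m,b}(k)|\leq Ce^{a\sqrt{|k|}/2}\quad(k<0).
$$
For $b<a$, $G_{m,b}$ lies in the closure of the polynomials, by Lemma \ref{Lem-Cosh}. Since $\Psi$ is a Schwartz function, dominated convergence shows that $G_{m,a}$ lies there too. Uniformly in $m$,
$$
	e^{-a\sqrt{|k|}}G_{m,a}(k)=\Psi(m-\sqrt{|k|})\,\mathbf 1_{k\geq0}+O(e^{-a\sqrt{|k|}/2}).
$$
As $\Psi(0)=1$, we get $\norm{G_{m,a}}_{\Z,a}^2\geq cm-C$. For an integer $J\geq1$, the sum of $|\Psi(m-\sqrt k)|^2$ over the $k\geq0$ with $|\sqrt k-m|\geq J$ is at most $C\sum_{j\geq J}(m+j)j^{-4}\leq Cm/J$. For $m\geq J$, inequality \eqref{Dom} therefore yields
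$$
	cm\leq C\,\#\{k\in S:(m-J)^2<k<(m+J)^2\}+Cm/J+C,
$$
with constants independent of $m$ and $J$. Fixing $J$ large gives \eqref{Thick} with the sign $+$, and with $2J$ in place of $J$. The sign $-$ follows by changing $k$ into $-k$.

\subsection{Thickness is sufficient}

Assume \eqref{Thick}. For a polynomial $P$, let $f(r)=P(r^2)e^{-ar}$. Let $D_m$ be the open disc of center $m$ and radius $J+1$.

\medskip\noindent
\emph{Step 1. Global bounds.} We claim that
\begin{equation}\label{Global}
	|P(\zeta)|\leq Ce^{2a\sqrt{|\zeta|}}\norm P_{\Z,a}\quad(\zeta\in\C),\qquad\sum_{m\geq2J+4}m\sup_{D_m}|f|^2\leq C\norm P_{\Z,a}^2 .
\end{equation}
With the principal square root, set $\Theta(\zeta)=P(\zeta)e^{-(1\mp i)a\sqrt\zeta}$ for $\pm\Im\zeta>0$. Then
$$
	|\Theta(r^2)|=|P(r^2)|\,e^{-a(\Re r+|\Im r|)}\qquad\hbox{for }\Re r>0 .
$$
So $\Theta$ belongs to the Hardy space $H^2$ of each half-plane. Its squared norm is $\int_\R w$, which is at most $C\norm P_{\Z,a}^2$ by Lemma \ref{Lem-Sampling}. The same bound thus holds for the integral of $|\Theta|^2$ on every horizontal line. The mean value inequality for $P$ on unit discs gives the first estimate in \eqref{Global}.

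By the mean value inequality for $f$, and the change of variable $\zeta=r^2$, the sum in \eqref{Global} is at most
$$
	C\iint_{\Re r>1,\ |\Im r|<J+2}|\Theta(r^2)|^2\,|r|\ \leq\ C\iint_{|\zeta|>1,\ |\Im\zeta|\leq2(J+2)\sqrt{|\zeta|}}|\Theta(\zeta)|^2\,|\zeta|^{-1/2},
$$
where both integrals are taken for the area measure. On the last region, the weight $|\zeta|^{-1/2}$ has uniformly bounded integrals on vertical lines. We now use Carleson's embedding theorem \cite[Chapter II]{Gar}: if a measure $\mu$ on a half-plane gives mass at most $Mh$ to every square of side $h$ resting on the boundary, then $\int|F|^2d\mu\leq CM\norm F_{H^2}^2$. This gives the second estimate in \eqref{Global}.

\medskip\noindent
\emph{Step 2. A local bound.} For every $\varepsilon>0$, there are $C_\varepsilon$ and $m_\varepsilon\geq2J+4$ such that, for all $m\geq m_\varepsilon$ and all bounded holomorphic $g$ on $D_m$,
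\begin{equation}\label{Local}
	\sup_{[m,m+1]}|g|^2\leq\frac{C_\varepsilon}m\sum_{k\in S,\ m^2\leq k<(m+J)^2}|g(\sqrt k)|^2+\varepsilon\sup_{D_m}|g|^2 .
\end{equation}
Otherwise, there are $m_j\to\infty$ and functions $g_j$ with $\sup_{D_{m_j}}|g_j|=1$ and $\sup_{[m_j,m_j+1]}|g_j|^2\geq\varepsilon$, for which the sum in \eqref{Local} is $o(m_j)$. By Montel's theorem, we may assume that $g_j(m_j+\cdot)$ converges locally uniformly in $D_0$. The limit is not identically zero, so it has finitely many zeros in $[0,J]$. A subinterval of $[m_j,m_j+J]$ of length at most $2\eta$ contains at most $4\eta(m_j+J)+1$ points $\sqrt k$. Fix $\eta>0$ small. By \eqref{Thick}, for $j$ large, at least $\theta m_j/2$ indices $k$ in the sum are such that $\sqrt k-m_j$ is at distance at least $\eta$ from these zeros. At these points, $|g_j|$ is bounded below independently of $j$. This is a contradiction.

\medskip\noindent
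\emph{Step 3. Conclusion.} There are at most $3m$ integers in $[m^2,(m+1)^2)$. We apply \eqref{Local} to $f$, multiply by $3m$, sum over $m\geq m_\varepsilon$ and use \eqref{Global}. We do the same for $P(-\zeta)$ and $-S$. For $\varepsilon$ small enough, the last terms are absorbed, and we find $k_0$ such that
$$
	\norm P_{\Z,a}^2\leq C\norm P_{S,a}^2+C\sum_{|k|\leq k_0}|P(k)|^2\qquad\hbox{for all polynomials }P .
$$
Suppose that \eqref{Dom} fails, and take $P_j$ with $\norm{P_j}_{\Z,a}=1$ and $\norm{P_j}_{S,a}\to0$. By \eqref{Global}, a subsequence converges locally uniformly to an entire function $G$ with $|G(\zeta)|\leq Ce^{2a\sqrt{|\zeta|}}$. This function vanishes on $S$, and the last inequality shows that $G\not\equiv0$. By Jensen's formula, it has $O(\sqrt t)$ zeros in $\{|\zeta|\leq t\}$. But a thick set has at least $ct$ points in $[0,t]$ for large $t$. This contradiction proves \eqref{Dom}. \qed

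\section{Cost of the constraints: Proof of Theorem \ref{Thm-Cost}}\label{Sec-Cost}

\subsection{Main steps}

In the two lemmas below, $a>0$ is arbitrary and $\Lambda_N=N^{-1/2}e^{\kappa a\sqrt N}$.

\begin{lemma}\label{Lem-Upper}
There is $C$, depending only on $a$, such that for all $N\geq1$, all $\eta\in\R$ and all polynomials $P$,
$$
	K_{S_N,a}(i\eta)\leq C\Lambda_Ne^{3a\sqrt{|\eta|}},\qquad\norm P_{\Z,a}\leq C\Lambda_N\norm P_{S_N,a} .
$$
\end{lemma}

\begin{lemma}\label{Lem-Lower}
For every $\eta\in\R$, there is $c>0$, depending only on $a$ and $\eta$, such that $K_{S_N,a}(i\eta)\geq c\Lambda_N$ for all $N\geq1$.
\end{lemma}

The points $\zeta_n$ are purely imaginary. Under (HB), these lemmas and Lemma \ref{Lem-B} give $\cC_0(S_N)\geq c\Lambda_N$ and $\cC_1(S_N)\leq C\Lambda_N$. Since $\cC_0\leq\cC_*$ by definition, Lemma \ref{Lem-Dual} yields Theorem \ref{Thm-Cost}(i). Under (HD), we apply Lemma \ref{Lem-Upper} with $a'$ and Lemma \ref{Lem-Lower} with any $b<a$. Lemma \ref{Lem-D} then yields Theorem \ref{Thm-Cost}(ii).

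Both proofs take place in the strip $\Sigma=\{\sigma=\alpha+i\beta:|\alpha|<\pi/2\}$. The sine maps it conformally onto the plane slit along $(-\infty,-1]$ and $[1,\infty)$. The harmonic measure $\nu_\sigma$ of $\Sigma$ at $\sigma$ has, at the boundary point $\pm\pi/2+it$, the density
\begin{equation}\label{Poisson}
	\frac{\cos\alpha}{2\pi(\cosh(t-\beta)\mp\sin\alpha)}\leq\frac1{\pi\cos\alpha}.
\end{equation}
If $F$ is holomorphic near $\overline\Sigma$ and $\log|F(\sigma)|\leq C(1+|\sigma|)$ on $\overline\Sigma$, then
\begin{equation}\label{Subh}
	\log|F(\sigma)|\leq\int_{\partial\Sigma}\log|F|\,d\nu_\sigma .
\end{equation}
We let $h(\sigma)=\int_{\partial\Sigma}\sqrt{\cosh t}\;d\nu_\sigma$. This function is harmonic in $\Sigma$, and $h(0)=\kappa$ by \eqref{Def-kappa}.

\subsection{Proof of Lemma \ref{Lem-Upper}}

\emph{Step 1. Bounds on $h$.} For real $\beta$ and $|\alpha|<\pi/2$, we have
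\begin{equation}\label{h}
	h(i\beta)\leq\kappa\sqrt{1+2|\sinh\beta|},\qquad h(\alpha)\leq\kappa,\qquad h(\alpha)\leq1+\kappa\cos\alpha .
\end{equation}
The first bound follows from $\cosh(t+\beta)\leq e^{|\beta|}\cosh t$. For the second, $\sqrt{\cosh}$ is convex, so $h$ is convex in $\beta$. Being harmonic, $h$ is then concave in $\alpha$, and it is even in $\alpha$. For the third, \eqref{Poisson} gives
$$
	h(\alpha)-1\leq\frac{\cos\alpha}\pi\int_\R\frac{\sqrt{\cosh t}-1}{\cosh t-1}\,dt\leq\kappa\cos\alpha .
$$

\noindent\emph{Step 2. The continuous problem.} For $X\geq1$, set $I_X=\int_{|x|\geq X}w(x)\,dx$. We apply \eqref{Subh} to $F(\sigma)=P(X\sin\sigma)^2X\cos\sigma$. On $\partial\Sigma$,
$$
	|F(\pm\pi/2+it)|=w(\pm X\cosh t)\,X|\sinh t|\;e^{2a\sqrt{X\cosh t}} .
$$
The integral of $w(\pm X\cosh t)X|\sinh t|$ over the two sides is $2I_X$. Jensen's inequality and \eqref{Poisson} thus give
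$$
	|P(X\sin\sigma)|^2\leq\frac{I_X\,e^{2a\sqrt X\,h(\sigma)}}{X|\cos\sigma|\cos\alpha}.
$$
Taking $\sigma=i\beta$ with $X\sinh\beta=\eta$, and using \eqref{h}, we get
\begin{equation}\label{Imag}
	|P(i\eta)|^2\leq X^{-1}I_X\,e^{2\kappa a\sqrt{X+2|\eta|}} .
\end{equation}
Next, let $x=X\sin\alpha$ be real, with $j=X-|x|\geq1$. Then $j\leq X\cos^2\alpha\leq2j$ and $\sqrt X\leq\sqrt{|x|}+\sqrt j$. Since $2+2\sqrt2\,\kappa<7$, the last two bounds in \eqref{h} give
\begin{equation}\label{Real}
	|P(x)|^2\leq j^{-1}I_X\,e^{2\kappa a\sqrt X},\qquad w(x)\leq I_X\,e^{7a\sqrt j} .
\end{equation}

\noindent\emph{Step 3. Back to the integers.} Let $X=N+M$, where $M\geq1$ is an integer. We integrate the inequality of Lemma \ref{Lem-Sampling} over $|x|\geq X$, and estimate the terms $|k|<N$ by the second bound in \eqref{Real}. This gives
$$
	I_X\leq C\norm P_{S_N,a}^2+C\,I_X\sum_{j>M}e^{7a\sqrt j-j^{2/3}/2},
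$$
where $C$ depends only on $a$. We fix $M$, depending only on $a$, so that the last term is at most $I_X/2$. Then $I_X\leq C\norm P_{S_N,a}^2$.

The first claim of the lemma now follows from \eqref{Imag}, since $\sqrt2\,\kappa<3$. For the second, the first bound in \eqref{Real} gives
$$
	\sum_{|k|<N}w(k)\leq I_X\,e^{2\kappa a\sqrt X}\sum_{|k|<N}\frac{e^{-2a\sqrt{|k|}}}{X-|k|}\leq C\Lambda_N^2\norm P_{S_N,a}^2 .
$$
As $\inf_N\Lambda_N>0$, this completes the proof. \qed

\subsection{Proof of Lemma \ref{Lem-Lower}}

Let $\zeta_*=i\eta$ and $K=K_{S_N,a}(\zeta_*)$, which is finite by Lemma \ref{Lem-Upper}. Constants below depend only on $a$ and $\eta$. Taking $P=1$ shows that $K\geq c$. We may therefore assume that $N$ is large.

\medskip\noindent
\emph{Step 1. A function which is small near the slits.} Let $(c_k)$ be given by Lemma \ref{Lem-Cosh} for $S=S_N$, and set
$$
	\phi(\zeta)=1-(\zeta-\zeta_*)\sum_{k\in S_N}\frac{c_k}{\zeta-k},\qquad\zeta\in\C\setminus S_N .
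$$
This function is holomorphic, and $\phi(\zeta_*)=1$. For a polynomial $P$, we apply \eqref{Quad} to the polynomial $k\mapsto(P(\zeta)-P(k))/(\zeta-k)$. We obtain
$$
	P(\zeta)\phi(\zeta)=P(\zeta_*)-(\zeta-\zeta_*)\sum_{k\in S_N}\frac{c_kP(k)}{\zeta-k}.
$$
By analytic continuation in $\xi$, this identity remains true for $P=E_\xi$, $\xi\in Q_a$. Since $\sum_k|c_k|e^{a\sqrt{|k|}}/|\zeta-k|$ is finite, we can let $\xi$ tend to the vertex $(1-i)a$. With $E$ as in \eqref{Def-E}, this gives
\begin{equation}\label{Factor}
	E(\zeta)\phi(\zeta)=(\zeta-\zeta_*)V(\zeta),\qquad V(\zeta)=\frac{E(\zeta_*)}{\zeta-\zeta_*}-\sum_{k\in S_N}\frac{b_k}{\zeta-k},
\end{equation}
where $b_k=c_kE(k)$ satisfies $\sum_k|b_k|^2\leq K^2$.

\medskip\noindent
\emph{Step 2. A contour avoiding the poles.} Set $\delta=N^{-1/2}$ and $q=1-2\delta/\pi$, and define $\beta_*$ by $N\sinh\beta_*=\eta$. Let
$$
	Z(\sigma)=N\sin(q\sigma+i\beta_*).
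$$
Then $Z(0)=\zeta_*$ and, writing $\tau=qt+\beta_*$,
$$
	Z(\pm\pi/2+it)=\pm N\cos\delta\cosh\tau+iN\sin\delta\sinh\tau .
$$
So $Z$ maps $\Sigma$ onto the region between the two branches of a hyperbola $\mathcal H$ with foci $\pm N$. The distance from this region to $\{x\in\R:|x|\geq N\}$ is $N(1-\cos\delta)\geq1/3$. Hence $\phi\circ Z$ is holomorphic near $\overline\Sigma$, and $|\phi\circ Z|\leq1+3|Z-\zeta_*|\sum_k|c_k|$ on $\overline\Sigma$. We can thus apply \eqref{Subh} at $\sigma=0$. With \eqref{Factor}, this gives
\begin{equation}\label{Main}
	\int\log|E\circ Z|\,d\nu_0\leq\frac12\int\log\big(|V\circ Z|^2|Z'|\big)\,d\nu_0+\int\log\frac{|Z-\zeta_*|}{|Z'|^{1/2}}\,d\nu_0 ,
\end{equation}
where $d\nu_0=dt/(2\pi\cosh t)$ on each side of $\Sigma$.

\medskip\noindent
\emph{Step 3. The three integrals in \eqref{Main}.} On $\partial\Sigma$, we have $|Z-\zeta_*|\leq CNe^{|t|}$ and $|Z'|\geq qN|\sinh\tau|\geq qN|\tau|$. The last integral in \eqref{Main} is therefore at most $\frac12\log N+C$.

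For the middle integral, we show that
\begin{equation}\label{V}
	\int_{\mathcal H}|V(\zeta)|^2\,|d\zeta|\leq CK^2 .
\end{equation}
On $\partial\Sigma$, $|Z-\zeta_*|\geq N\cos\delta\cosh\tau$ and $|Z'|\leq N\cosh\tau$. So the first term of $V$ contributes at most $C/N\leq CK^2$. Next, the function $W(\zeta)=\sin(\pi\zeta)\sum_kb_k/(\zeta-k)$ belongs to the Paley--Wiener space of type $\pi$, with $\norm W_{L^2(\R)}\leq\pi K$. Hence $e^{\pm i\pi\zeta}W$ belongs to $H^2(\{\pm\Im\zeta>0\})$, with the same norm. Since $|\Re\zeta|\geq N-1/2$ on $\mathcal H$, the hyperbola stays at distance at least $1/3$ from all the integers. Thus $|\sin\pi\zeta|\geq ce^{\pi|\Im\zeta|}$ on $\mathcal H$, and the second term of $V$ is bounded there by $C|W(\zeta)|e^{-\pi|\Im\zeta|}$. In each half-plane, $\mathcal H$ consists of two arcs on which both coordinates are monotone. Its length inside a square of side $r$ parallel to the axes is therefore at most $4r$, and Carleson's theorem gives \eqref{V}. By Jensen's inequality, the middle term of \eqref{Main} is at most $\log K+C$.

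Finally, the argument of a point $\zeta\in\mathcal H$ is within $\delta$ of $0$ or $\pi$. Hence
$$
	|\Re((1-i)\sqrt\zeta)|\geq\sqrt{2|\zeta|}\,\cos\Big(\frac\pi4+\frac\delta2\Big)\geq(1-\delta)\sqrt{|\zeta|} .
$$
For $N$ large, it follows that $\log|E\circ Z|\geq a(1-\delta)\sqrt{N\cos\delta\cosh\tau}-C$ on $\partial\Sigma$. Moreover $|\tau-t|\leq C\delta(1+|t|)$, so that
$$
	\sqrt{\cosh\tau}\geq e^{-|\tau-t|/2}\sqrt{\cosh t}\geq\big(1-C\delta(1+|t|)\big)\sqrt{\cosh t} .
$$
The left-hand side of \eqref{Main} is thus at least $a\sqrt N(\kappa-C\delta)-C\geq\kappa a\sqrt N-C$.

Altogether, $\kappa a\sqrt N\leq\log K+\frac12\log N+C$, which is the claim. \qed

\section{Examples}\label{Sec-Ex}

Both $S_\square$ and $\N$ satisfy \eqref{Muntz}. By Theorems \ref{Thm-Approx} and \ref{Thm-Null}, Corollary \ref{Cor} reduces to the statements proved in the first two examples. In these, $a>0$ is arbitrary and $\zeta_*$ is a fixed non-real point.

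\subsection{Example 1. The measure $\mu_{S_\square,a}$ is indeterminate if and only if $a\leq\pi$}

We use Lagrange interpolation at the zeros of an entire function. This method goes back to Hamburger, and is studied in depth for discrete measures in \cite{BS}. The exponents $\pm s_k$, $k\in S_\square$, form arithmetic progressions on four rays. Exponential systems of this kind, due to Levin and Lyubarskii, also appear in the study of the reachable space in \cite{HKT}.

The entire function
$$
	D(\zeta)=\sin(\pi\sqrt\zeta)\sinh(\pi\sqrt\zeta)=\frac1{2i}\big(E_{(1+i)\pi}(\zeta)-E_{(1-i)\pi}(\zeta)\big)
$$
vanishes exactly on $S_\square$. Its zeros are simple, and $|D'(\pm n^2)|=\pi\sinh(\pi n)/(2n)$ for $n\geq1$.

If $a>\pi$, then $(1\pm i)\pi\in Q_a$. Were $K_{S_\square,a}(\zeta_*)$ finite, \eqref{Quad} would give $D(\zeta_*)=0$, which is false. The measure is thus determinate.

Let now $a\leq\pi$. On the circles $|\zeta|=(n+1/2)^2$, we have $|D(\zeta)|\geq ce^{\pi\sqrt{|\zeta|}}$. The residue theorem then gives, for every polynomial $P$,
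$$
	P(\zeta_*)=\sum_{k\in S_\square}\frac{D(\zeta_*)}{D'(k)(\zeta_*-k)}\,P(k).
$$
The coefficient of $P(\pm n^2)$ is $O(e^{-\pi n}/n)$. By the Cauchy--Schwarz inequality, $K_{S_\square,a}(\zeta_*)$ is finite, so the measure is indeterminate.

Since $S_\square$ is not thick, under (HB) this one set separates the three problems of the introduction.

\subsection{Example 2. The measure $\mu_{\N,a}$ is determinate for every $a>0$}

Otherwise, Lemma \ref{Lem-Cosh} would give $\sum_{k\geq0}c_k\cosh(\xi\sqrt k)=\cosh(\xi\sqrt{\zeta_*})$ for $\xi\in Q_a$. The left-hand side is holomorphic in the whole strip $|\Re\xi|<a$, so the identity persists there. On the imaginary axis, the left-hand side is bounded by $\sum_k|c_k|<\infty$. The right-hand side is unbounded, because $\sqrt{\zeta_*}\notin\R$. This is a contradiction.

\subsection{Example 3. A single constraint: Proof of Proposition \ref{Prop-One}}

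Choose $x_0\in\Omega\setminus\overline\omega$, and let $\mathsf k_t=\sum_ne^{-\lambda_nt}\varphi_n(x_0)\varphi_n$ be the Dirichlet heat kernel with pole $x_0$. It is dominated by the Gaussian kernel, so it is bounded on $(0,\infty)\times\omega$. Set $g(t)=B^*\mathsf k_{T-t}$ and $\G=\operatorname{Span}\{g\}$.

Assume that $B^*e^{(T-\cdot)A}z_T=cg$ for some $z_T\in H$ and $c\in\C$. Then
$$
	\sum_ne^{-\lambda_nt}\big(\langle z_T,\varphi_n\rangle-c\varphi_n(x_0)\big)B^*\varphi_n=0
$$
for $t\in(0,T)$, and hence for all $t>0$ by analyticity. The coefficients of a Dirichlet series are unique, and $B^*$ is injective on each eigenspace. Therefore $\langle z_T,\varphi_n\rangle=c\varphi_n(x_0)$ for all $n$, that is, $z_T=c\delta_{x_0}$. Since $z_T\in L^2(\Omega)$, we get $c=0$ and $z_T=0$. So \eqref{UC} holds.

Suppose now that a control $u$ orthogonal to $g$ drives $\varphi_1$ to $0$. Pairing $y(T)=0$ with $\mathsf k_\varepsilon$, we get
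$$
	0=e^{-\lambda_1(T+\varepsilon)}\varphi_1(x_0)+\int_0^T\langle u(t),B^*\mathsf k_{T-t+\varepsilon}\rangle_U\,dt .
$$
As $\varepsilon\to0$, the integral tends to $\langle u,g\rangle=0$ by dominated convergence. This contradicts $\varphi_1(x_0)>0$. \qed

\section{Further comments}\label{Sec-Further}

\subsection{Distributed controls}

Under (HD), our results are not sharp with respect to the geometry: the length $L'$ comes from the constant in \eqref{Spec}, and we have not tried to optimize it. In particular, we do not know for exactly which times $S_\square$ allows null controllability, nor whether $N^{-1/2}\log\cC_0(S_N)$ converges. We also do not know whether Theorem \ref{Thm-Thick} extends to this setting. Its proof uses the exact reduction of Lemma \ref{Lem-B}.

\subsection{Small times and many constraints}

The constants in Theorem \ref{Thm-Cost} depend on $T$. Under (HB), the exponent of the cost is $\kappa a\sqrt N$ when $N\to\infty$ with $T$ fixed. In the unconstrained problem of \cite{DE,Lis}, it is $\kappa^2a^2/(4\pi)$ when $T\to0$. These two expressions have the same order when $N$ is comparable to $L^2/T$. The behavior of the cost in that regime is open.

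\begin{thebibliography}{99}
\bibitem{Lis} P.~Lissy. Recent work on the optimal cost of fast boundary controls for the one-dimensional heat equation, quoted here from \cite{Gla}, where it is reference 19.
\end{thebibliography}

\end{document}
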